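# A Backward Stable Riccati Method for Indefinite Least Squares Problems in State-Space Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

$H^\infty$ filtering and smoothing lead to indefinite least squares problems generated by a state-space model. We give a method whose cost is linear in the horizon and whose backward errors are perturbations of that model, with bounds independent of the horizon. We assume nonzero transition matrices, no overflow or underflow, and a unit roundoff below an inverse polynomial in the dimensions of one time step. Nothing is assumed about rank, conditioning or definiteness.

The computed eigenvalues of all the Riccati matrices are exact for one nearby model, and so is the computed inertia of the Hessian. Bisection from a starting bracket therefore gives the optimal $H^\infty$ smoothing level of a nearby model. The computed trajectory is an exact stationary point for a second nearby model, with inputs and observations perturbed slightly relative to the terms of the equations in which they occur. It is the minimizer if all nearby models are strictly convex.

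**Keywords.** Indefinite least squares, $H^\infty$ estimation, Riccati recursion, inertia, secular equation, backward stability

**AMS subject classification.** 65F20, 65G50, 93B36, 93E11

## 1 Introduction

This paper concerns the indefinite least squares (ILS) problem in state-space form,

$$
\begin{gathered}
\min\ \|x_0\|^2+\sum_{k=1}^N\Big(\|w_k\|^2+(H_kx_k-y_k)^T\Sigma_{p,q}(H_kx_k-y_k)\Big)\\
\text{subject to}\quad x_k=F_kx_{k-1}+G_kw_k+c_k .
\end{gathered}\tag{1}
$$

Here $x_k\in\mathbb R^n$, $w_k\in\mathbb R^r$, $y_k\in\mathbb R^{p+q}$, and $\Sigma_{p,q}=\operatorname{diag}(I_p,-I_q)=\operatorname{diag}(s_j)$. A general initial mean and covariance can be put into $c_1$ and $F_1$. Such problems underlie $H^\infty$ filtering and smoothing [8]. We call the sequence $(F_k,G_k,H_k)$ the *model*. We write $g_{kj}$ for the columns of $G_k$ and $h_{kj}^T$ for the rows of $H_k$, and set $m=n+r+p+q$.

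Let $T$ map $(x_0,w_1,\dots,w_N)$ to $(H_1x_1,\dots,H_Nx_N)$ when all $c_k=0$. Then (1) is an ILS problem with coefficient matrix $A=\begin{bmatrix}I\\T\end{bmatrix}$. It has a unique minimizer exactly when its Hessian (up to a factor 2) satisfies

$$M=I+T^T(I_N\otimes\Sigma_{p,q})T>0. \tag{2}$$

Deciding (2) is part of the task, because this test determines which $H^\infty$ levels are attainable.

Three methods for dense ILS problems could be applied to $A$. Chandrasekaran, Gu and Sayed [4] use QR and Cholesky factorizations. Bojanczyk, Higham and Patel [2] use a hyperbolic QR factorization. Xu [14] applies that factorization to a normalized matrix. The first and third methods are backward stable with respect to $A$. For (1), however, they need $O(N^3m^3)$ flops, and the perturbed matrix need not come from a model of the same order. Moreover, $\|A\|$ can grow exponentially with $N$, so a perturbation that is small relative to $\|A\|$ can erase the identity block.

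Methods of linear cost use the Krein space Kalman filter [8]. When the inverses exist, it reads $P_0=I$, $\bar x_0=0$, and

$$P_k^-=F_kP_{k-1}F_k^T+G_kG_k^T,\qquad P_k^{-1}=(P_k^-)^{-1}+H_k^T\Sigma_{p,q}H_k, \tag{3}$$

$$P_k^{-1}\bar x_k=(P_k^-)^{-1}(F_k\bar x_{k-1}+c_k)+H_k^T\Sigma_{p,q}y_k. \tag{4}$$

The array algorithms of [7] propagate square roots of the Riccati matrices by hyperbolic transformations. But $P_k$ can be indefinite, or fail to exist, even when (2) holds, since later observations can restore convexity. We also show in Section 3 that the usual covariance and triangular square-root recursions can accept a problem for which every nearby model violates (2).

For $q=0$, Paige and Saunders [11] gave a method based on orthogonal transformations, Verhaegen and Van Dooren [13] analyzed error propagation in several filters, and Aravkin et al. [1] bounded the eigenvalues of the blocks arising in smoothers. Stewart [12] computed the SVD of a long product with small backward errors in the factors. We know of no earlier method for the indefinite problem that has been proved backward stable in the following sense.

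**Definition 1** *A model $(\tilde F_k,\tilde G_k,\tilde H_k)$ is $\varepsilon$-close to the given one if, for all $k$ and $j$,*

$$\|\tilde F_k-F_k\|\le\varepsilon\|F_k\|,\qquad \|\tilde g_{kj}-g_{kj}\|\le\varepsilon\|g_{kj}\|,\qquad \|\tilde h_{kj}-h_{kj}\|\le\varepsilon\|h_{kj}\|.$$

Our method works with triples $S=(U,d,a)$, where $U$ is orthogonal up to rounding and $d,a\in\mathbb R^n$. With $D=\operatorname{diag}(d)$, a triple stands for the affine relation

$$x=\bar x+P\lambda,\qquad \bar x=Ua,\quad P=UDU^T.$$

The operation $\mathrm{Add}(g,\rho,\sigma)$ replaces $(\bar x,P)$ by $(\bar x+\sigma g,\,P+\rho gg^T)$. The operation Swap exchanges the roles of $x$ and $\lambda$. A third operation, Fit, moves a pair $(x,\lambda)$ onto the relation.

**Algorithm 1.** *For a problem (1) with all $F_k\ne0$, the algorithm returns eigendecompositions of the $P_k$, the number $\iota$ of negative eigenvalues of $M$, filtered estimates $\check x_k$, and a trajectory $(\hat x_k,\hat w_k)$.*

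Step 1. Set $S_0=(I,(1,\dots,1),0)$ and $\iota=0$.

Step 2. For $k=1,\dots,N$, with $(U,d,a)=S_{k-1}$:

- a) Start from the triple $(I,0,c_k)$. Apply $\mathrm{Add}(F_kUe_j,d_j,a_j)$ for $j=1,\dots,n$, and then $\mathrm{Add}(g_{kj},1,0)$ for $j=1,\dots,r$. Decrease $\iota$ by the number of negative eigenvalues in the resulting triple.
- b) Apply Swap, then $\mathrm{Add}(h_{kj},s_j,-s_jy_{kj})$ for $j=1,\dots,p+q$, then Swap. Call the result $S_k=(U^{(k)},d^{(k)},a^{(k)})$. Increase $\iota$ by the number of negative entries of $d^{(k)}$, and compute $\check x_k=U^{(k)}a^{(k)}$.

Step 3. Set $(x,\lambda)=(\check x_N,0)$. For $k=N,\dots,1$:

- a) Set $\hat x_k=x$. Carry $(x,\lambda)$ backward through the operations of time $k$, as described in Section 2. Reversing an Add produces one scalar. The scalars belonging to $G_k$ form $\hat w_k$, and those belonging to $F_k$ form a vector $\omega\in\mathbb R^n$.
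- b) Set $(x,\lambda)=\mathrm{Fit}\big(S_{k-1};\,U^{(k-1)}\omega,\,F_k^T\lambda;\,\|\omega\|,\,\|F_k\|_F\|\lambda\|\big)$.

Step 4. Set $\hat x_0=x$.

Alternating between covariance and information eigenfactors goes back to Oshman and Bar-Itzhack [10]. Our rank-one eigenvalue update is that of [3, 5], without deflation by an absolute tolerance. Our contribution is the treatment of $a$, the backward sweep, and the proof that all rounding errors can be placed in the model and data at the time step where they occur.

Section 2 completes the description and counts the operations. Section 3 proves backward stability of the Riccati recursion and the test (2) (Theorem 7), of the optimal level (Corollary 8), of the trajectory as a stationary point (Theorem 9), and of the filter (Theorem 10). In the last two results, the perturbations of $c_k$ and $y_k$ are measured against the computed states as well as the data.

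We use the standard rounding model [9]: each arithmetic operation and square root has relative error at most $\mathbf u$, comparisons and sign changes are exact, and there is no overflow or underflow. Unmarked norms are 2-norms.

## 2 Implementation details

Zero columns of $G_k$ and zero rows of $H_k$ are skipped, and the corresponding entries of $\hat w_k$ are zero. If a computed vector $F_kUe_j$ is zero, we replace it by $\mathbf u\|F_k\|_Fe_1$. So Add is always called with $g\neq0$.

Swap replaces $d_j$ by $1/d_j$ and $a_j$ by $-a_j/d_j$. Both Swap and Add finish by separating coincident nonzero entries of $d$, using relative changes of order $n\mathbf u$.

We describe Add for $\rho>0$. For $\rho<0$, apply it to $-d$ and $-\rho$ and negate the resulting eigenvalues. Put $\tau=C_0n^2\mathbf u$, where $C_0$ is the absolute constant chosen in Lemma 2.

**Algorithm for $\mathrm{Add}(g,\rho,\sigma)$**

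Step 1. Compute $z=U^Tg$. If $d$ has several zero entries, apply a Householder transformation in those coordinates to $z$, $a$ and the columns of $U$, annihilating all but one of those entries of $z$. The annihilated coordinates pass to the output unchanged. Number the others so that $d_1<\dots<d_\ell$. Among them, replace each $z_j$ with $|z_j|<\tau\|z\|$ by $\tau\|z\|$.

Step 2. With $d_{\ell+1}=\infty$, approximate the root in each $(d_i,d_{i+1})$ of

$$f(t)=\frac1\rho+\sum_{j=1}^\ell\frac{z_j^2}{d_j-t}.$$

Let $\Delta_i=(d_{i+1}-d_i)/2$. If $i<\ell$ and the computed $f(d_i+\Delta_i)$ is negative, write $t=d_{i+1}+\delta$ and bisect on $\delta\in[-\Delta_i,0]$. Otherwise write $t=d_i+\delta$ and bisect on $[0,\min(\Delta_i,\rho\|z\|^2)]$. Stop when the endpoints agree to relative accuracy $16\mathbf u$.

Keep the result as an unevaluated sum $t_i=d_o+\delta$, where $d_o$ is the chosen origin. Always evaluate $d_j-t$ as $(d_j-d_o)-\delta$. If $t_i=0$, multiply $\delta$ by $1+4\mathbf u$.

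Step 3. Define

$$\zeta_j=\operatorname{sign}(z_j)\left(\frac{\prod_i(t_i-d_j)}{\rho\prod_{i\ne j}(d_i-d_j)}\right)^{1/2},\qquad V_{ji}=\frac{\kappa_i\zeta_j}{d_j-t_i}, \tag{5}$$

where $\kappa_i>0$ normalizes column $i$. Compute $U'=UV$ and $d_i'=fl(t_i)$.

Step 4. Read the numbers

$$R_i=-\frac{\sigma}{\rho}+\sum_{|d_j|>|d_i'|}\frac{\zeta_ja_j}{d_j}$$

from a single running sum, taken in order of decreasing $|d_j|$. Compute

$$a_i'=\kappa_i\Bigg(R_i+\sum_{|d_j|>|d_i'|}\frac{t_i}{d_j}\,\frac{\zeta_ja_j}{d_j-t_i}+\sum_{|d_j|\le|d_i'|}\frac{\zeta_ja_j}{d_j-t_i}\Bigg). \tag{6}$$

Each Add removes one zero from $d$, if there is one, and creates none. So no zero is left after the first $n$ calls of a time step. Hence Swap is always defined, and $\rho\ne0$ in every call.

We turn to the backward sweep. To compute $\mathrm{Fit}(S;x,\lambda;\alpha,\beta)$, form $\xi=U^Tx$ and $\mu=U^T\lambda$. For each $j$, set

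$$\xi_j:=a_j+d_j\mu_j\quad\text{if } |d_j|\beta\le\alpha,\qquad \mu_j:=(\xi_j-a_j)/d_j\quad\text{otherwise},$$

and return $(U\xi,U\mu)$. A Swap is reversed by exchanging $x$ and $\lambda$. In exact arithmetic an Add is reversed by subtracting $g\omega$ from $x$, where $\omega=\sigma+\rho g^T\lambda$. This formula can suffer cancellation, so we determine $\omega$ from all the equations it should satisfy.

**Algorithm for reversing $\mathrm{Add}(g,\rho,\sigma)$.** Let $S=(U,d,a)$ be the triple before the Add, and let $(x',\lambda')$ be the current pair.

Step 1. Compute $z=U^Tg$, $b=U^Tx'-a-DU^T\lambda'$, and $b_0=\sigma+\rho g^T\lambda'$.

Step 2. Try $\theta=\mathbf u,2\mathbf u,4\mathbf u,\dots$ until there is a scalar $\omega$ with

$$
\begin{aligned}
|b_j-z_j\omega|&\le\theta\big(\|x'\|+|d_j|\|\lambda'\|+\|g\||\omega|\big),\qquad j=1,\dots,n,\\
|b_0-\omega|&\le\theta\big(|\rho|\|g\|\|\lambda'\|+|\omega|\big).
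\end{aligned}\tag{7}
$$

On each half-line $\pm\omega\ge0$ these are linear inequalities in one unknown. Intersect their solution intervals and take a finite endpoint.

Step 3. Return $\omega$ and $\mathrm{Fit}\big(S;\,x'-g\omega,\,\lambda';\,\|x'\|+\|g\||\omega|,\,\|\lambda'\|\big)$.

We now count operations. By Lemma 2, the roots in one Add need $O(n^2\log\mathbf u^{-1})$ flops. The product $UV$ needs $O(n^3)$ flops directly, or $O(n^2\log(2n)\log\mathbf u^{-1})$ by Lemma 3. The rest of Add needs $O(n^2)$. By Lemma 6, a reversal needs $O(n^2+n\log m)$. There are at most $m$ calls per time step, and storing their triples takes $O(Nmn^2)$ words in all. Table 1 gives the totals.

| Method | Flops | Backward stability |
|---|---|---|
| Dense methods [4, 14] | $O(N^3m^3)$ | proved with respect to $A$ |
| Triangular square-root covariance recursion | $O(Nm^3)$ | fails for the test (2) with respect to the model |
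| Algorithm 1 | $O(Nmn^2\log(2n)\log\mathbf u^{-1})$ | with respect to the model, uniformly in $N$ |

Table 1: Methods for problem (1).

## 3 Error analysis

In error bounds, $X\lesssim Y$ and $X=O(Y)$ mean that $\|X\|$ is at most $Y$ times a polynomial in $m$. The polynomial does not depend on $N$ or on the data. **Throughout, $F_k\neq0$ and $\mathbf u\le1/\pi(m)$ for a fixed, sufficiently large polynomial $\pi$.** No higher order terms are dropped.

We need five auxiliary results. The first is essentially the argument of Gu and Eisenstat [5]. We include its proof because we need it for arbitrarily close $d_j$.

**Lemma 2** *For a sufficiently large absolute constant $C_0$, each bisection in Add takes $O(\log\mathbf u^{-1})$ steps. The vector $\zeta$ defined exactly by (5) satisfies $\|\zeta-z\|\lesssim\mathbf u\|z\|$. The matrix $V$ is orthogonal, and*

$$D+\rho\zeta\zeta^T=V\operatorname{diag}(t_i)V^T,\qquad (V^T\zeta)_i=-\kappa_i/\rho .$$

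*Proof.* Here $C$ denotes absolute constants. Let $\bar f(t)=1/\rho+\sum_j z_j^2/|d_j-t|$. By the choice of origin, $|d_j-d_o|+|\delta|\le C|d_j-t|$. So each $d_j-t$ is computed with relative error at most $C\mathbf u$, and $f$ with error at most $Cn\mathbf u\bar f$. A small relative change $\epsilon$ in $\delta$ changes $f$ and $\bar f$ by at most $C\epsilon\bar f$.

It follows that $f\le Cn\mathbf u\bar f$ at the left end of the bracket and $f\ge-Cn\mathbf u\bar f$ at the right end, unless that end is the pole. For the initial bracket this uses the midpoint test, or the inequality $f(d_i+\rho\|z\|^2)\ge0$ when that point lies in $(d_i,d_{i+1})$.

At the end away from the pole, these inequalities give $z_i^2/\delta\le C(1/\rho+\|z\|^2/\Delta_i)$ if the origin is $d_i$, and $z_{i+1}^2/|\delta|\le C\|z\|^2/\Delta_i$ if it is $d_{i+1}$. So $|\delta|$ there is at least $\tau^2/C$ times the initial length. This bounds the number of steps. On termination,

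$$|f(t_i)|\le\eta\bar f(t_i),\qquad \eta=Cn\mathbf u\le1/6,$$

with $\eta$ independent of $C_0$. Choose $C_0$ so that $|z_j|\ge2n\eta\|z\|$ after Step 1.

Let $t_i^*$ be the exact root, and put

$$\epsilon=|t_i-t_i^*|,\qquad \alpha_j=|d_j-t_i^*|,\qquad \beta_j=|d_j-t_i|,\qquad s=\sum_j\frac{z_j^2}{\alpha_j\beta_j}.$$

Then $|f(t_i)|=\epsilon s$. Since $1/\beta_j\le(\alpha_j\beta_j)^{-1/2}+\epsilon/(\alpha_j\beta_j)$, the Cauchy–Schwarz inequality gives

$$\bar f(t_i)\le|f(t_i)|+2\sum_j z_j^2/\beta_j\le3\epsilon s+2\|z\|\sqrt s .$$

Hence $\epsilon\sqrt s\le4\eta\|z\|$, and

$$|\log(\beta_j/\alpha_j)|\le\epsilon/\sqrt{\alpha_j\beta_j}\le4\eta\|z\|/|z_j|.$$

Formula (5) with the exact roots gives $z_j$. Therefore $|\log(\zeta_j/z_j)|\le2n\eta\|z\|/|z_j|\le1$, and $|\zeta_j-z_j|\le4n\eta\|z\|$.

Finally, the $t_i$ strictly interlace the $d_j$, so $\zeta$ is real, and partial fractions give

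$$\frac1\rho+\sum_j\frac{\zeta_j^2}{d_j-t}=\frac{\prod_i(t_i-t)}{\rho\prod_j(d_j-t)}.$$

The left side vanishes at each $t_i$, which proves the remaining assertions. □

Fast summation for the product $UV$ was proposed in [6]. The following elementary version is enough here.

**Lemma 3** *The sums $\sum_jv_j/(d_j-t_i)$, $1\le i\le\ell$, can be computed in $O(n\log(2n)\log\mathbf u^{-1})$ flops, with errors $O(\mathbf u)\sum_j|v_j|/|d_j-t_i|$.*

*Proof.* Let $K=\lceil\log_2\mathbf u^{-1}\rceil$. If $\ell\le K$, sum directly. Otherwise split the indices into those below a middle index $h$ and the rest, and treat the two diagonal blocks recursively.

On each off-diagonal block, $d_j-t_i$ has constant sign and modulus $\alpha_j+\beta_i$, where $\alpha_j=|d_j-d_h|$ and $\beta_i=|t_i-d_h|$ are known to relative accuracy $O(\mathbf u)$. For $0\le s\le1$, truncate

$$\frac1{1+s}=\sum_{k\ge0}2^{-k-1}(1-s)^k$$

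after $K$ terms. The error is at most $\mathbf u$. The resulting polynomial $\sum_{l<K}\phi_ls^l$ has $|\phi_l|\le\sum_k2^{-k-1}\binom kl=1$, and each $\phi_l$ is a sum of terms of one sign. The terms with $\alpha_j\le\beta_i$ are thus approximated by

$$\sum_{l<K}\phi_l\,\beta_i^{-l-1}\sum_{\alpha_j\le\beta_i}v_j\alpha_j^l .$$

For the other terms, exchange the roles of $\alpha_j$ and $\beta_i$. After a sort that does not depend on $v$, the inner sums are running sums, so the block costs $O(\ell K)$ flops. The error is at most an absolute constant times $K(K+\ell)\mathbf u\sum_j|v_j|/(\alpha_j+\beta_i)$, and $K<\ell\le n$. Summing over the levels of the recursion completes the proof. □

To each computed triple we attach an exactly orthogonal matrix $Q$ near $U$, and we write $P(S)=QDQ^T$. We take $Q=I$ when $U$ is initialized, and Swap leaves $Q$ unchanged. The next lemma shows that $\|U-Q\|$ grows additively. Since $U$ is reset at every time step, $\|U-Q\|=O(\mathbf u)$ always holds.

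**Lemma 4** *Let $\mathrm{Add}(g,\rho,\sigma)$ take $S$ to $S'$. There are an orthogonal $Q'$ with $\|U'-Q'\|\le\|U-Q\|+O(\mathbf u)$, and quantities*

$$\tilde g=g+O(\mathbf u\|g\|),\qquad\tilde\sigma=\sigma(1+O(\mathbf u)),\qquad\tilde a_j=a_j(1+O(\mathbf u)),$$

*such that*

$$QDQ^T+\rho\tilde g\tilde g^T=Q'\operatorname{diag}(t_i)Q'^T,\qquad d_i'=t_i(1+O(\mathbf u)), \tag{8}$$

$$Q\tilde a+\tilde\sigma\tilde g=Q'(a'-\epsilon),\qquad|\epsilon_i|\lesssim\mathbf u\Big(|a_i'|+\sum_j|a_j|\min\{1,|t_i/d_j|\}\Big). \tag{9}$$

*Here $t_i=0$ for the annihilated coordinates, and the minimum is read as $1$ when $d_j=0$.*

*Proof.* The Householder transformation is normwise backward stable [9] and commutes with $D$. Its error in $a$ involves only entries with $d_j=0$, and so can be included in $\epsilon$. We may therefore absorb the exact transformation, and the reordering, into $Q$. Extend $\zeta$ by zeros and $V$ by an identity block.

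Set $\tilde g=Q\zeta$ and $Q'=QV$. Lemma 2 gives (8) and the bound for $\tilde g$. The numbers $t_i$, $d_j-t_i$, $\zeta_j$ and $\kappa_i$ are all computed with relative error $O(\mathbf u)$. So the product $UV$ has error $O(\mathbf u)$, whether it is formed directly or row by row using Lemma 3.

The identity $\frac1{d-t}=\frac1d+\frac{t}{d(d-t)}$ shows that the exact value of (6) is $(V^T(a+\sigma\zeta))_i$. A running sum with terms $v_l$ is computed as $r_l=(r_{l-1}+v_l)(1+\delta_l)$. Dividing by $\prod_{j\le l}(1+\delta_j)$ shows that every $r_l$ is $1+O(\mathbf u)$ times an exact partial sum of *one* sequence $v_j(1+O(\mathbf u))$. This is the mechanism of the bidiagonal lemma of Byers and Xu used in [14, Lemma 2].

Hence there is a single pair $(\tilde a,\tilde\sigma)$ for which every computed $R_i$ is exact up to a factor $1+O(\mathbf u)$. Take this factor outside the parentheses in (6), where it contributes $O(\mathbf u|a_i'|)$ to $\epsilon_i$. Each remaining term then has relative error $O(\mathbf u)$. After multiplication by $\kappa_i$, its size is $O(|V_{ji}||a_j|\min\{1,|t_i/d_j|\})$. This proves (9). □

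We say that $(x,\lambda)$ *fits $S$ at scale $(\alpha,\beta)$* if $\|x\|\lesssim\alpha$, $\|\lambda\|\lesssim\beta$, and

$$|(Q^Tx)_j-a_j-d_j(Q^T\lambda)_j|\lesssim\mathbf u(\alpha+|d_j|\beta)\quad\text{for all } j. \tag{10}$$

When no scale is named, it is $(\|x\|,\|\lambda\|)$. Note that (10) implies $|a_j|\lesssim\alpha+|d_j|\beta$. Dividing (10) by $d_j$ then shows that reversing a Swap preserves fit.

**Lemma 5** *The output of $\mathrm{Fit}(S;x,\lambda;\alpha,\beta)$ fits $S$, with a constant that does not depend on the input. If the input fits $S$ at scale $(\alpha,\beta)$, then Fit changes $x$ by $O(\mathbf u\alpha)$ and $\lambda$ by $O(\mathbf u\beta)$.*

*Proof.* After either assignment, $|\xi_j-a_j-d_j\mu_j|\le3\mathbf u(|\xi_j|+|d_j\mu_j|)$. Multiplication by $U$ in place of $Q$ adds errors $O(\mathbf u\|\xi\|)$ and $O(\mathbf u\|\mu\|)$. This proves the first assertion.

For the second, if $|d_j|\beta\le\alpha$, then $\xi_j$ changes by $O(\mathbf u)(\alpha+|d_j|\beta)=O(\mathbf u\alpha)$. Otherwise $\mu_j$ changes by $O(\mathbf u)(\alpha/|d_j|+\beta)=O(\mathbf u\beta)$. □

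**Lemma 6** *Let an Add take $S$ to $S'$, and let $(x',\lambda')$ fit $S'$. Then the reversal stops with $\theta=O(\mathbf u)$. Its output $\omega,x,\lambda$ satisfies*

$$
\begin{gathered}
\|x'-x-g\omega\|\lesssim\mathbf u(\|x'\|+\|g\||\omega|),\qquad\|\lambda-\lambda'\|\lesssim\mathbf u\|\lambda'\|,\\
|\omega-\sigma-\rho g^T\lambda'|\lesssim\mathbf u(|\rho|\|g\|\|\lambda'\|+|\omega|).
\end{gathered}\tag{11}
$$

*Proof.* We first show that the exact version of (7), with $Q$ in place of $U$, has a solution for some $\theta=O(\mathbf u)$. Put

$$\beta=\|\lambda'\|,\qquad\Gamma=\max_j\max\{0,\ |a_j|-4|d_j|\beta\}.$$

Then $|a_j|\min\{1,|t_i/d_j|\}\le\Gamma+4|t_i|\beta$. By (8), (9) and the hypothesis,

$$|(Q'^Tx')_i-(a_i'-\epsilon_i)-t_i(Q'^T\lambda')_i|\lesssim\mathbf u(\|x'\|+\Gamma)+\mathbf u|t_i|\beta .$$

Split each residual in proportion to the two terms on the right. This gives vectors

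$$x^\circ=x'+O(\mathbf u)(\|x'\|+\Gamma),\qquad\lambda^*=\lambda'+O(\mathbf u\beta)$$

with $Q'^Tx^\circ=a'-\epsilon+\operatorname{diag}(t_i)Q'^T\lambda^*$. By (8) and (9),

$$x^\circ=x^*+\tilde g\omega^*,\qquad\text{where}\quad x^*=Q\tilde a+P(S)\lambda^*,\quad\omega^*=\tilde\sigma+\rho\tilde g^T\lambda^*.$$

Since $\|\lambda^*\|\le2\beta$, we have $|a_j|\le2|\tilde a_j|\le2\|x^*\|+4|d_j|\beta$. Thus $\Gamma\le2\|x^*\|$. Inserting this in $x^*=x^\circ-\tilde g\omega^*$ and absorbing the term $O(\mathbf u\|x^*\|)$ gives

$$\|x^*\|+\Gamma\lesssim\alpha:=\|x'\|+\|g\||\omega^*|.$$

So $x'-g\omega^*=x^*+O(\mathbf u\alpha)$ and $|a_j-\tilde a_j|\lesssim\mathbf u(\alpha+|d_j|\beta)$. These bounds give the first line of (7) for $\omega^*$. The second follows from the definition of $\omega^*$, because $|\sigma|\lesssim|\omega^*|+|\rho|\|g\|\beta$.

Next consider rounding in the search. Each inequality in (7) has the form $|b-z\omega|\le\theta(\phi+\psi|\omega|)$ with $|z|\lesssim\psi$. The errors in $b$ and $z$ are $O(\mathbf u)(|b|+\phi)$ and $O(\mathbf u\psi)$. A computed interval is the exact solution set of a linear inequality whose four coefficients have further relative errors $O(\mathbf u)$. For $\theta\le1$, both the exact and the perturbed pair of inequalities imply $|b|\lesssim\phi+\psi|\omega|$. So a solution of either system solves the other with $\theta$ increased by $O(\mathbf u)$.

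The search therefore ends after $O(\log m)$ trials, and its result solves the exact system with tolerance $O(\mathbf u)$. This is the last bound in (11). It also says that $(x'-g\omega,\lambda')$ fits $S$ at the scale passed to Fit, so Lemma 5 gives the other two bounds. □

We can now analyze Algorithm 1, beginning with the forward sweep.

**Theorem 7** *There is an $O(\mathbf u)$-close model for which all the inverses in (3) exist and whose Riccati matrices are exactly*

$$\tilde P_k=Q_k\operatorname{diag}(d^{(k)})Q_k^T,\qquad k=1,\dots,N,$$

*where $Q_k$ is orthogonal and $\|U^{(k)}-Q_k\|=O(\mathbf u)$. The matrix $\tilde M$ of this model is nonsingular and has exactly $\iota$ negative eigenvalues. In particular, the model satisfies (2) if and only if $\iota=0$.*

*Proof.* In (8), set $Z=Q'\operatorname{diag}(\sqrt{d_i'/t_i})Q'^T$, reading $0/0$ as $1$. Then $Z=I+O(\mathbf u)$ and

$$P(S')=Z\big(P(S)+\rho\tilde g\tilde g^T\big)Z^T .$$

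Similarly, a Swap gives $P(S')=ZP(S)^{-1}Z^T$ for some $Z=I+O(\mathbf u)$. A congruence acts separately on the vectors in a sum of rank-one terms. It perturbs each of them slightly, whatever the signs of the terms and however much they cancel.

Fix $k$. Step 2a starts from $P=0$, so it ends with exactly

$$P'=F'P(S_{k-1})F'^T+G'G'^T .$$

The columns of $F'Q_{k-1}$ and of $G'$ are the vectors $\tilde g$, each multiplied by at most $m$ matrices $Z$. Hence $F'=F_k+O(\mathbf u\|F_k\|)$, and each column of $G'$ has relative error $O(\mathbf u)$. In the same way, Step 2b gives

$$P(S_k)^{-1}=W_0P'^{-1}W_0^T+\sum_js_j(W_jh_j')(W_jh_j')^T, \tag{12}$$

where $W_j=I+O(\mathbf u)$ and $h_j'$ is the perturbation of $h_{kj}$ from Lemma 4. Define

$$\tilde F_k=W_0^{-T}F',\qquad\tilde G_k=W_0^{-T}G',\qquad\tilde h_{kj}=W_jh_j'.$$

With these coefficients, (3) maps $P(S_{k-1})$ exactly to $P(S_k)$. No earlier coefficient has been changed, so the perturbations do not accumulate with $k$.

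For the inertia, let $M_k$ be the matrix (2) of this model with horizon $k$. Let $B_k$ map $(x_0,w_1,\dots,w_k)$ to $x_k$ when the inputs $c_j$ vanish. We show by induction that $M_k$ is nonsingular and $B_kM_k^{-1}B_k^T=\tilde P_k$. This holds for $M_0=B_0=I$.

Put $M^-=\operatorname{diag}(M_{k-1},I_r)$. Since $B_k=[\tilde F_kB_{k-1},\ \tilde G_k]$,

$$B_k(M^-)^{-1}B_k^T=\tilde P_k^-,\qquad M_k=M^-+B_k^T\tilde H_k^T\Sigma_{p,q}\tilde H_kB_k .$$

Let the columns of $K$ be a basis of $\ker B_k$, and let $X=[K,\ (M^-)^{-1}B_k^T(\tilde P_k^-)^{-1}]$. Then $B_kX=[0,\ I]$, the matrix $X$ is nonsingular, and

$$X^TM^-X=\operatorname{diag}\big(K^TM^-K,\ (\tilde P_k^-)^{-1}\big),\qquad X^TM_kX=\operatorname{diag}\big(K^TM^-K,\ \tilde P_k^{-1}\big).$$

This completes the induction. With $\operatorname{neg}$ counting negative eigenvalues, it also gives

$$\operatorname{neg}M_k=\operatorname{neg}M_{k-1}-\operatorname{neg}\tilde P_k^-+\operatorname{neg}\tilde P_k .$$

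As $\tilde P_k^-$ is congruent to $P'$, this is the recursion for $\iota$. □

In $H^\infty$ estimation, $H_k=\begin{bmatrix}C_k\\\gamma^{-1}L_k\end{bmatrix}$, where $C_k$ has $p$ rows. Define $T_C$ and $T_L$ in the same way as $T$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $T_L(I+T_C^TT_C)^{-1/2}$. Then $\operatorname{neg}M$ is the number of $\gamma_i$ exceeding $\gamma$. The value $\gamma_1$ is the optimal smoothing level. For $p=0$, the $\gamma_i$ are the singular values of the input-output map $T_L$.

**Corollary 8** *Suppose Algorithm 1 returns $\iota\ge i$ at a level $\gamma^->0$ and $\iota<i$ at a level $\gamma^+>\gamma^-$. Then geometric bisection, using $O(\log\mathbf u^{-1}+\log\log(3\gamma^+/\gamma^-))$ forward sweeps, returns a number that is exactly $\gamma_i$ for an $O(\mathbf u)$-close model.*

*Proof.* Bisect, preserving the two inequalities for $\iota$, until $\gamma^+/\gamma^-=1+O(\mathbf u)$. Return $\gamma^-$. By Theorem 7, one $O(\mathbf u)$-close model has $\gamma_i>\gamma^-$ and another has $\gamma_i\le\gamma^+$. Multiplying the matrices $L_k$ of the second by $\gamma^-/\gamma^+$ keeps it $O(\mathbf u)$-close and makes $\gamma_i\le\gamma^-$. All models on the segment between the two are $O(\mathbf u)$-close. By continuity, one of them has $\gamma_i=\gamma^-$. □

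Next we consider the solution of (1).

**Theorem 9** *The computed trajectory $(\hat x_k,\hat w_k)$ is an exact stationary point of problem (1) for an $O(\mathbf u)$-close model and data satisfying*

$$\|\tilde c_k-c_k\|\lesssim\mathbf u\Big(\|c_k\|+\|F_k\|\|\hat x_{k-1}\|+\sum_j\|g_{kj}\||\hat w_{kj}|\Big),$$

$$|\tilde y_{kj}-y_{kj}|\lesssim\mathbf u\big(|y_{kj}|+\|h_{kj}\|\|\hat x_k\|\big).$$

*This model may differ from that of Theorem 7. If every model within the same distance satisfies (2), the trajectory is the unique minimizer of the perturbed problem.*

*Proof.* A trajectory is stationary if there are multipliers $\lambda_k$ and $\nu_k$ such that

$$x_k=F_kx_{k-1}+G_kw_k+c_k,\qquad\nu_k=\Sigma_{p,q}(H_kx_k-y_k), \tag{13}$$

$$w_k=G_k^T\lambda_k,\qquad\lambda_k+H_k^T\nu_k=F_{k+1}^T\lambda_{k+1},\qquad x_0=F_1^T\lambda_1. \tag{14}$$

Terms with index $N+1$ are zero.

The initial pair $(\check x_N,0)$ fits $S_N$. Every reversal of an Add starts from this pair or from an output of Fit, after at most two exchanges. By the first part of Lemma 5, Lemma 6 therefore applies throughout the sweep *with the same constants*.

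Let $\lambda_k^+$ and $\lambda_k$ be the values of $\lambda$ before and after Step 3a. Let $\nu_{kj}$ be the scalar obtained for row $j$, with $\nu_{kj}=-s_jy_{kj}$ for a skipped row. Between the two Swaps the roles of $x$ and $\lambda$ are exchanged. Summing (11) over the at most $m$ reversals of time $k$ gives

$$
\begin{aligned}
\|\lambda_k+H_k^T\nu_k-\lambda_k^+\|&\lesssim\mathbf u\Big(\|\lambda_k^+\|+\sum_j\|h_{kj}\||\nu_{kj}|\Big),\\
|\nu_{kj}-s_j(h_{kj}^T\hat x_k-y_{kj})|&\lesssim\mathbf u\big(|y_{kj}|+\|h_{kj}\|\|\hat x_k\|\big),\\
|\hat w_{kj}-g_{kj}^T\lambda_k|&\lesssim\mathbf u\|g_{kj}\|\|\lambda_k\|.
\end{aligned}\tag{15}
$$

The last pair in Step 3a fits $(I,0,c_k)$, so its first component is $c_k+O(\mathbf u\|c_k\|)$. Thus (11) also gives

$$\|\hat x_k-F_kQ_{k-1}\omega-G_k\hat w_k-c_k\|\lesssim\mathbf u\Big(\|c_k\|+\|F_k\|\|\omega\|+\sum_j\|g_{kj}\||\hat w_{kj}|\Big). \tag{16}$$

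The last bound of (11), applied to the entries of $\omega$, says that the input to Fit in Step 3b fits $S_{k-1}$ at the scale used there. By Lemma 5,

$$\hat x_{k-1}=Q_{k-1}\omega+O(\mathbf u\|\omega\|),\qquad\lambda_{k-1}^+=F_k^T\lambda_k+O(\mathbf u\|F_k\|\|\lambda_k\|). \tag{17}$$

The final pair fits $S_0$, so $\hat x_0=F_1^T\lambda_1+O(\mathbf u\|F_1\|\|\lambda_1\|)$.

We now make (14) exact by perturbing the model. Let

$$\varrho=\lambda_k+H_k^T\nu_k-F_{k+1}^T\lambda_{k+1},\qquad\Theta=\|F_{k+1}\|\|\lambda_{k+1}\|+\sum_j\|h_{kj}\||\nu_{kj}|.$$

By (15) and (17), $\|\varrho\|\lesssim\mathbf u\Theta$. Define

$$\Delta F_{k+1}=\frac{\|F_{k+1}\|\,\lambda_{k+1}\varrho^T}{\Theta\|\lambda_{k+1}\|},\qquad\Delta h_{kj}=-\frac{\operatorname{sign}(\nu_{kj})\|h_{kj}\|}{\Theta}\,\varrho,$$

$$\Delta g_{kj}=\frac{\hat w_{kj}-g_{kj}^T\lambda_k}{\|\lambda_k\|^2}\,\lambda_k,\qquad\Delta F_1=\frac{\lambda_1(\hat x_0-F_1^T\lambda_1)^T}{\|\lambda_1\|^2},$$

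taking a perturbation to be zero if its denominator vanishes. The resulting model is $O(\mathbf u)$-close. Each coefficient matrix occurs in only one equation of (14), and substitution shows that all these equations hold.

Finally, define $\tilde c_k$ and $\tilde y_k$ so that (13) holds for this model. Their bounds follow from (15)–(17). If the model satisfies (2), its stationary point is its unique minimizer. □

The filtered estimates can all be explained by the single model of Theorem 7. Let $\chi_k$ be the largest value of $\|D^{-1}a\|$ among the triples between the two Swaps of time $k$. It is the largest norm of the intermediate estimates of $x_k$ formed as the scalar observations are processed, and it may be much larger than $\|\check x_k\|$.

**Theorem 10** *The vectors $\check x_1,\dots,\check x_N$, with $\check x_0=0$, satisfy (4) exactly for the model of Theorem 7 and data with*

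$$\|\tilde c_k-c_k\|\lesssim\mathbf u(\|c_k\|+\|F_k\|\|\check x_{k-1}\|+\chi_k),\qquad|\tilde y_{kj}-y_{kj}|\lesssim\mathbf u(|y_{kj}|+\|h_{kj}\|\chi_k).$$

*Proof.* Fix $k$, and let $x^{(j)}=-QD^{-1}a$ after $j$ rows have been processed. Applying (9) throughout Step 2a gives

$$x^{(0)}=F_k\check x_{k-1}+c_k+O(\mathbf u)(\|c_k\|+\|F_k\|\|\check x_{k-1}\|).$$

In Step 2b, (9) gives $|\epsilon_i/t_i|\lesssim\mathbf u\chi_k$. Put $Y_j=(\tilde P_k^-)^{-1}+\sum_{i\le j}s_i\tilde h_{ki}\tilde h_{ki}^T$. Multiplying (9) for row $j$ by the matrix $-W_j$ of (12), and using (8), we obtain

$$Y_jv_j'=Y_{j-1}v_j+s_jy_j'\tilde h_{kj},$$

where $y_j'=y_{kj}(1+O(\mathbf u))$ and

$$
\begin{aligned}
v_j&=-W_j^{-T}QD^{-1}\tilde a=x^{(j-1)}+O(\mathbf u\chi_k),\\
v_j'&=-W_j^{-T}Q'\operatorname{diag}(t_i)^{-1}(a'-\epsilon)=x^{(j)}+O(\mathbf u\chi_k).
\end{aligned}
$$

A skipped row satisfies such an identity trivially.

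The identity remains true if a vector $\delta_j$ is added to both $v_j$ and $v_j'$, and $\tilde h_{kj}^T\delta_j$ is added to $y_j'$. Working from the last row to the first, choose $\delta_j=O(\mathbf u\chi_k)$ so that $v_{p+q}'=\check x_k$ and $v_j'=v_{j+1}$. Summing the identities gives (4), with $\tilde y_{kj}$ the shifted $y_j'$ and $\tilde c_k=v_1-\tilde F_k\check x_{k-1}$. □

We close by showing that Theorem 7 fails for the usual recursions. Let $n=2$, $p=q=1$, $\mathbf u\le10^{-2}$, $K=\lceil\log_2(4/\mathbf u)\rceil$, $\mu=2^K$ and $N=K+2$. Take $G_k=0$ for all $k$, $H_k=0$ for $k<N$, and

$$F_1=\dots=F_K=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad F_{N-1}=\begin{bmatrix}1&1/\mu\\0&1\end{bmatrix},\quad F_N=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad H_N=\begin{bmatrix}0&1\\3&-3\end{bmatrix}.$$

Every $\frac1{100N}$-close model has $\prod_k\|\tilde F_k^{-1}\|<2$. Its homogeneous trajectory with $w_k=0$ and $x_N=e_1$ thus has $\|x_0\|<2$, and the quadratic form there is less than $4+0.01^2-2.9^2<0$. So all these models violate (2).

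The lower triangular Cholesky factor of $P_{N-1}$ is $L=2^{-1/2}\begin{bmatrix}2&0\\\mu&\mu\end{bmatrix}$, and

$$F_NL=\frac1{\sqrt2}\begin{bmatrix}\mu+2&\mu\\\mu&\mu\end{bmatrix},\qquad P_N^-=\begin{bmatrix}\mu^2+2\mu+2&\mu^2+\mu\\\mu^2+\mu&\mu^2\end{bmatrix}.$$

Rounding errors allowed by the standard model make the two rows of either matrix equal. The row $(3,-3)$ then has no effect, and a recursion that forms either matrix reports that (2) holds. The backward error of this decision is at least $1/(100N)$, which is of order $1/\log\mathbf u^{-1}$. By Theorem 7, Algorithm 1 decides the example correctly for all sufficiently small $\mathbf u$.

## 4 Conclusion

For state-space ILS problems with nonzero transition matrices, the indefinite Riccati recursion and the solvability test can be carried out backward stably with respect to the model, in working precision. The same holds for computing the optimal $H^\infty$ smoothing level from a bracket. The bounds do not depend on the horizon, the conditioning, or the signs of the Riccati eigenvalues. One sweep costs as much as a Kalman filter, up to logarithmic factors.

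The computed trajectory is exactly stationary for a nearby problem. There the perturbations of the inputs and observations involve the size of the computed states, and minimality requires that (2) survive a perturbation at rounding level. The perturbed models are in general time-varying. We have not optimized the polynomial factors or tested the method numerically.

## References

[1] A.Y. Aravkin, B.M. Bell, J.V. Burke, and G. Pillonetto, *Kalman smoothing and block tridiagonal systems: new connections and numerical stability results*, arXiv:1303.5237, 2013.

[2] A. Bojanczyk, N.J. Higham, and H. Patel, *Solving the indefinite least squares problem by hyperbolic QR factorization*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 914–931.

[3] J.R. Bunch, C.P. Nielsen, and D.C. Sorensen, *Rank-one modification of the symmetric eigenproblem*, Numer. Math., 31 (1978), pp. 31–48.

[4] S. Chandrasekaran, M. Gu, and A.H. Sayed, *A stable and efficient algorithm for the indefinite linear least-squares problem*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 354–362.

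[5] M. Gu and S.C. Eisenstat, *A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 1266–1276.

[6] M. Gu and S.C. Eisenstat, *A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 172–191.

[7] B. Hassibi, T. Kailath, and A.H. Sayed, *Array algorithms for $H^\infty$ estimation*, IEEE Trans. Automat. Control, 45 (2000), pp. 702–706.

[8] B. Hassibi, A.H. Sayed, and T. Kailath, *Linear estimation in Krein spaces, Parts I and II*, IEEE Trans. Automat. Control, 41 (1996), pp. 18–33 and 34–49.

[9] N.J. Higham, *Accuracy and Stability of Numerical Algorithms*, second edition, SIAM, Philadelphia, PA, 2002.

[10] Y. Oshman and I.Y. Bar-Itzhack, *Square root filtering via covariance and information eigenfactors*, Automatica, 22 (1986), pp. 599–604.

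[11] C.C. Paige and M.A. Saunders, *Least squares estimation of discrete linear dynamic systems using orthogonal transformations*, SIAM J. Numer. Anal., 14 (1977), pp. 180–193.

[12] D.E. Stewart, *A new algorithm for the SVD of a long product of matrices and the stability of products*, Electron. Trans. Numer. Anal., 5 (1997), pp. 29–47.

[13] M. Verhaegen and P. Van Dooren, *Numerical aspects of different Kalman filter implementations*, IEEE Trans. Automat. Control, 31 (1986), pp. 907–917.

[14] H. Xu, *A backward stable hyperbolic QR factorization method for solving indefinite least squares problem*, J. Shanghai Univ., 8 (2004), pp. 391–396.
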